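\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Term}{\mathcal E_{\mathrm{term}}}
\newcommand{\uP}{\underline P}
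\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Universality of Gaussian-Mixture Reverse Kernels\\ without Terminal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which targets can be approximated, and how fast, by conditional diffusion models whose reverse kernels mix finitely many fixed Gaussians with ReLU-network logits. Fix any horizon $T\ge2$, any reference law and any sufficient feature map. The infimum of the context-averaged KL error is zero if the target has finite second moment and finite conditional entropy, and infinite otherwise. This removes terminal matching, compactness and smoothness from the universality theorem of Ishtiaque, Haque, Alam and Jahara. For targets on $\R^D$ with smoothness index $\alpha$ and $\theta$ moments, the worst-case error with $m$ components has exact order $m^{-\alpha\theta/(D(\alpha+\theta))}$, with no logarithmic factor. On path space the terminal mismatch persists. There, under Ornstein--Uhlenbeck noising, each intermediate step costs $\exp(-\Theta(m^{1/D}))$ for every sub-Gaussian target, whatever its intrinsic dimension.
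\end{abstract}

\tableofcontents

\section{Introduction}

A universality theorem is complete when it says exactly which targets an architecture can approximate and how large the model has to be. For feedforward networks the first question has a classical answer \cite{cybenko,leshno}. We answer both for conditional diffusion models with Gaussian-mixture reverse kernels, measuring size by the number of mixture components.

Mixture transitions were proposed in \cite{guo,li} as a more expressive replacement for the single Gaussian step of \cite{ho}. Ishtiaque, Haque, Alam and Jahara \cite{IHAJ} studied the version with fixed components and ReLU logits. For a target kernel $\pi^\star$ from a context space to $\R^D$, their loss is
\begin{equation}\label{eq:loss}
\cE_{\KL}(\pi):=\E\,\KL\bigl(\pi^\star(\cdot\mid C)\,\|\,\pi(\cdot\mid C)\bigr).
\end{equation}
They assume sufficient and compactly supported features, positive continuous densities with integrable local log-variation, finite second moments, and smooth log-odds. They prove that the infimum of \eqref{eq:loss} is at most the \emph{terminal mismatch} between the last forward marginal and the reference law. Denseness follows when the mismatch is zero \cite[Theorem~4.2]{IHAJ}. Under further hypotheses they obtain an algebraic rate in the number $m$ of components, with exponent below $1/(2D)$.

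Zero mismatch is a strong requirement. Under Gaussian noising the characteristic function of the terminal state determines that of the data, so zero mismatch forces the target to be independent of the context.

We show that the requirement can be dropped. Let $W_m(Y\mid Z)$ be the least mean KL error with which mixtures of $m$ fixed Gaussians approximate the conditional laws of $Y$ given $Z$. For $T\ge2$ we prove
\[
\text{optimal output error}=W_m(X_0\mid C),
\]
\[
\text{optimal path error}=\text{terminal mismatch}+\textstyle\sum_{t=1}^TW_m(X_{t-1}\mid C,X_t).
\]
Most of the work then goes into the size of $W_m$. Our tool is a decomposition of a density into \emph{nonnegative} smooth pieces at all dyadic scales. Coarse pieces can be approximated very accurately with few Gaussians, and this avoids the logarithms of earlier constructions.

There are three main results: (i) a necessary and sufficient condition for universality at every horizon $T\ge2$ (Theorem~\ref{thm:main}); (ii) matching upper and lower rates for every degree of smoothness and every number of moments (Theorem~\ref{thm:rate}); and (iii) two-sided path-space bounds under Ornstein--Uhlenbeck (OU) noising (Theorem~\ref{thm:ou}). The second settles the problem of sharpening the rates raised in \cite[\S5]{IHAJ}. The third shows that, with fixed components, an intrinsic dimension cannot replace $D$ on path space.

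\paragraph{Scope of the result.}
We study representation error only. No regularity in the context is assumed, and accordingly we do not bound the width of the networks. The universality theorem holds within the model class of \cite{IHAJ}, with its grid of components. The sharp rate uses fixed Gaussians of several bandwidths. The chain that achieves the optimal output error does not imitate the time reversal of the forward process. If such imitation is wanted, the path error is the relevant loss, which is why we treat both.

\paragraph{Relation to prior work.}
Three lines of work are closest. The first concerns the expressivity of diffusions. We take the architecture, feature sufficiency, the path decomposition and softmax stability from \cite{IHAJ}. The score-based bound of Truong \cite{truong} also carries a terminal mismatch. That the mismatch can be avoided by leaving the original reverse dynamics is familiar from F\"ollmer drifts and Schr\"odinger bridges \cite{tzen,debortoli}. Here this has to be done through a prescribed feature map that is only measurable.

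The second is KL denseness of Gaussian mixtures. Norets \cite{norets} gave sufficient conditions for conditional densities. For a single density, Nguyen \cite{nguyen} proved that a second moment is necessary. He proved sufficiency on two classes, one being the positive continuous densities with $\int f\log_+f<\infty$, and showed that these classes are not exhaustive. Proposition~\ref{prop:criterion} gives the full characterization, also with a context. Its proof uses his necessity argument and, as he does, reserves a small weight for one Gaussian to control the log-ratio.

The third concerns rates. For $s$-H\"older densities with exponential tails, \cite{KRV,STG} reach $m^{-2s/D}$ up to powers of $\log m$. Norets and Pati \cite{NP} treat conditional densities that are also smooth in the covariate. Naulet and Rousseau \cite{NR} study the balance between smoothness and moments in one dimension, again up to logarithms. Hangelbroek and Ron \cite{HR} obtain optimal orders with Gaussians of varying bandwidth, but with signed coefficients. Ma, Wu and Yang \cite{MWY} study the best finite approximation of a single Gaussian location mixture. We borrow approximate deconvolution from \cite{KRV,STG} and the use of Poisson summation from \cite{MS,HR}. To our knowledge, the positive multiscale construction and the resulting exact KL order are new.

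\paragraph{Organization.}
The models are defined in \S\ref{sec:setup}, the quantity $W_m$ is analyzed in \S\ref{sec:width}, and the main theorems follow in \S\ref{sec:main}. Open questions are listed in \S\ref{sec:conclusion}. Appendix~\ref{app:proofs} holds the longer proofs, and Appendix~\ref{app:ou} treats OU noising.

\section{Conditional prediction and diffusion kernels}\label{sec:setup}

\subsection{Forward paths and features}

Let the context $C$ have law $\mathsf P_\cC$ on a standard Borel space $\cC$. Given $C=c$, let $X_0\in\R^D$ have density $\pi^\star(\cdot\mid c)$, and let $X_0,\dots,X_T$ be a Markov chain with strictly positive transition densities $q_t(x_{t+1}\mid x_t)$. All conditional densities are jointly measurable. If $q^{\pi^\star}_t(\cdot\mid c)$ denotes the density of $X_t$, then the true reverse kernel is
\begin{equation}\label{eq:bayes}
r_t^\star(y\mid c,x)=\frac{q_{t-1}(x\mid y)\,q^{\pi^\star}_{t-1}(y\mid c)}{q^{\pi^\star}_t(x\mid c)}.
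\end{equation}
We fix a reference density $\nu$ and measurable feature maps $\phi_t:\cC\times\R^D\to\R^{d_t}$.

\begin{definition}[Sufficient features]
The map $\phi_t$ is \emph{sufficient} if there is a measurable $f_t$ such that $r_t^\star(\cdot\mid C,X_t)=f_t(\cdot\mid\phi_t(C,X_t))$ almost surely.
\end{definition}

This is \cite[Assumption~3.1(iii)]{IHAJ}. We do not ask for compact range, so for $\cC\subset\R^k$ the map $\phi_t(c,x)=(c,x)$ always qualifies.

\subsection{Neural reverse models and path-space KL}

Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_D)$, and $\varphi=\varphi_1$. A \emph{dictionary} is a finite family $\cG=(g_j)$ of nondegenerate Gaussian densities. For a probability vector $w$ put $g_w=\sum_jw_jg_j$. For a logit vector $a$ put $g[a]=g_{\operatorname{softmax}(a)}$. Comparing the weights one by one, as in \cite[Lemma~3.9]{IHAJ}, gives for every density $f$
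\begin{equation}\label{eq:softmax}
\KL(f\,\|\,g[a])\le\KL(f\,\|\,g[a'])+2|a-a'|_\infty .
\end{equation}

\begin{definition}[Neural reverse model]
A model $p$ consists of a dictionary $\cG_t$ and a ReLU network $a_t$ for each $t=1,\dots,T$. Its chain starts from $\nu$ at time $T$ and has transitions $p_t(\cdot\mid c,x_t)=g[a_t(\phi_t(c,x_t))]$, formed with $\cG_t$. We write $\pi_p(\cdot\mid c)$ for its law at time $0$.
\end{definition}

The \emph{output error} is $\cE_{\KL}(\pi_p)$. The \emph{path error} $\cU_{\KL}(p)$ is defined in the same way with the laws of the whole path $X_{0:T}$. Put $\Term=\E\KL(q_T^{\pi^\star}(\cdot\mid C)\,\|\,\nu)$. Data processing and the chain rule give \cite[Lemma~2.8]{IHAJ}
\begin{equation}\label{eq:chain}
\cE_{\KL}(\pi_p)\le\cU_{\KL}(p)=\Term+\sum_{t=1}^T\E\KL\bigl(r_t^\star(\cdot\mid C,X_t)\,\|\,p_t(\cdot\mid C,X_t)\bigr).
\end{equation}
Let $\cE_m$ and $\cU_m$ be the infima of the two errors over models with at most $m$ components at each step.

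\section{Gaussian-mixture widths and neural parameterization}\label{sec:width}

In this section $(Y,Z)$ is a random pair, and $Y\in\R^D$ has conditional density $f_z$ given $Z=z$.

\subsection{Widths and their neural realization}

\begin{definition}[Mixture width]
\[
W(Y\mid Z;\cG):=\E\inf_w\KL(f_Z\,\|\,g_w),\qquad W_m(Y\mid Z):=\inf_{|\cG|\le m}W(Y\mid Z;\cG).
\]
\end{definition}

For each $w$ and $\eta>0$ there is a probability vector $w'\ge(1-\eta)w$ with positive rational entries. The inner infimum may therefore be taken over a countable set $\{w^1,w^2,\dots\}$ of such vectors, and it is measurable.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $Z\in\R^d$, then $W(Y\mid Z;\cG)=\inf_a\E\KL(f_Z\,\|\,g[a(Z)])$, where $a$ ranges over bounded ReLU networks with two hidden layers.
\item If $Z'$ is a function of $Z$, then $W(Y\mid Z';\cG)\le W(Y\mid Z;\cG)$.
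\item $W_m(Y\mid Z)\ge I(Y;Z)-\log m$, where $I$ is mutual information.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii) we may assume $W:=W(Y\mid Z;\cG)<\infty$. Put $k_i(z)=\KL(f_z\,\|\,g_{w^i})$. Then $k_1\le\inf_ik_i-\log\min_jw^1_j$, so $k_1(Z)$ is integrable and $\E\min_{i\le n}k_i(Z)\to W$. Hence some measurable $w(z)$, taking finitely many positive values, has mean error at most $W+\varepsilon$. Using $\E[w(Z)\mid Z']$ and joint convexity of KL proves (ii).

One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets \cite{leshno}. By Lusin's theorem they approximate the bounded vector $\log w(Z)$ in probability. Clipping with a second layer gives convergence in $L^1$, and \eqref{eq:softmax} proves (i).

For (iii), let $\bar g$ be the average of the dictionary. Then $g_w\le m\bar g$ for all $w$, and $\E\KL(f_Z\,\|\,\bar g)\ge I(Y;Z)$.
\end{proof}

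\subsection{The approximable densities}

Call a sequence of dictionaries $\cG^{(n)}$ \emph{rich} if one Gaussian belongs to all of them and every density is an $L^1$-limit of mixtures from $\cG^{(n)}$ as $n\to\infty$.

The grids of \cite{norets} and \cite[Definition~3.6]{IHAJ} are rich. They consist of a fixed $\varphi_{\sigma_0}$ and translates of $\varphi_{\sigma_n}$ to the centers of cubes of side $h_n$. The cubes eventually cover each point, $\sigma_n\to0$, and $h_n/\sigma_n\to0$. Weight each translate by the $f$-mass of its cube and give the remaining mass to $\varphi_{\sigma_0}$. The result is within $O(h_n/\sigma_n)+o(1)$ of $f*\varphi_{\sigma_n}$ in $L^1$, and $f*\varphi_{\sigma_n}\to f$.

Define
\[
\cJ(Y\mid Z):=\E\KL(f_Z\,\|\,\varphi).
\]

\begin{proposition}[Approximability criterion]\label{prop:criterion}
We have $\cJ(Y\mid Z)<\infty$ if and only if $\E|Y|^2<\infty$ and $\E\log_+f_Z(Y)<\infty$. In that case $W(Y\mid Z;\cG^{(n)})\to0$ along every rich sequence. Otherwise $W(Y\mid Z;\cG)=\infty$ for every dictionary.
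\end{proposition}

\begin{proof}
Let $g$ be a Gaussian density. The entropy inequality
$\lambda\int|y|^2f\le\KL(f\,\|\,g)+\log\int e^{\lambda|y|^2}g$,
with $\lambda>0$ small, shows that $\E\KL(f_Z\,\|\,g)<\infty$ implies $\E|Y|^2<\infty$. Since $\log g$ is quadratic, $\E\KL(f_Z\,\|\,g)<\infty$ is equivalent to the two stated conditions, whichever $g$ is used.

The members of a dictionary are all bounded by $Kg$ for some constant $K$ and some wide Gaussian $g$. Thus $W(Y\mid Z;\cG)\ge\E\KL(f_Z\,\|\,g)-\log K$, which proves the last claim.

Now let $\cJ<\infty$, and let $g$ be the common member of the rich sequence. Fix $f=f_z$ with $\KL(f\,\|\,g)<\infty$, and mixtures $u_n\to f$ in $L^1$. Then $u_n/f\to1$ in $f$-probability. For $0<\eta<1$,
\[
\log_+\frac f{(1-\eta)u_n+\eta g}\le\log_+\frac f{\eta g}\in L^1(f).
\]
Dominated convergence gives $\limsup_n\KL(f\,\|\,(1-\eta)u_n+\eta g)\le-\log(1-\eta)$. So the integrand defining $W(Y\mid Z;\cG^{(n)})$ tends to zero almost surely. It is dominated by $\KL(f_Z\,\|\,g)$, and the result follows.
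\end{proof}

\subsection{Regularity classes}

Besov smoothness can be described by local polynomial approximation \cite{DP}. We use a version adapted to densities. Write $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$ for nonnegative $u,v$. Cubes are half-open and axis-parallel. A polynomial $P$ is \emph{tame} on a cube $Q$ if $0\le\sup_QP\le2\inf_QP$; the zero polynomial is allowed. For an integer $N\ge0$ set
\begin{align*}
e_N(f,Q)&:=\min\Bigl\{\int_Q(\sqrt f-\sqrt P)^2:\ \deg P\le N,\ P\text{ tame on }Q\Bigr\},\\
\Omega_N(f,h)&:=h^{-D}\int e_N\bigl(f,x+[0,h)^D\bigr)\dd x .
\end{align*}

\begin{definition}[Smoothness and moment class]\label{def:class}
Let $0<\alpha\le2(N+1)$, $2\le\theta\le\infty$ and $A\ge1$. The class $\cS=\cS_D(N,\alpha,\theta,A)$ consists of all pairs $(Y,Z)$ with $\|Y\|_{L^\theta}\le A$ and
\begin{equation}\label{eq:smooth}
\E\,\Omega_N(f_Z,h)\le Ah^\alpha\qquad\text{for all }h>0.
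\end{equation}
Its exponent is $\gamma:=\bigl(D(1/\alpha+1/\theta)\bigr)^{-1}$.
\end{definition}

\begin{lemma}[Sufficient conditions]\label{lem:sufficient}
Each of the following implies \eqref{eq:smooth} for some $A$.
\begin{enumerate}
\item $\E H^2(f_Z,f_Z(\cdot+v))\le K|v|^\alpha$ for all $v\in\R^D$.
\item $1\le\alpha\le2$, each $f_z$ is positive and $C^1$, and $\E|\nabla\log f_Z(Y)|^\alpha<\infty$.
\item There are $s\ge\alpha/2$ and a measurable $\Lambda\ge1$ with $\E\Lambda(Y,Z)^\alpha<\infty$ such that, for almost every value $(y,z)$ of $(Y,Z)$,
\[
\Bigl|\frac{f_z(y+v/\Lambda(y,z))}{f_z(y)}-P_{y,z}(v)\Bigr|\le|v|^s\qquad(|v|\le1).
\]
Here $P_{y,z}$ has degree at most $N$, constant term $1$, and coefficients in $[-1,1]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sufficient}.

\begin{remark}[Examples]\label{rem:examples}
Condition (i) allows jumps and zeros. Condition (ii) with $\alpha=2$ is finite mean Fisher information. By Taylor's theorem, (iii) covers the locally $s$-H\"older densities of \cite{STG} with $\alpha=2s$. Indeed, if $\mathsf L$ is the local H\"older constant, take $\Lambda$ to be a large multiple of
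$1+\sum_{0<|k|<s}(|\partial^kf|/f)^{1/|k|}+(\mathsf L/f)^{1/s}$.
Two densities satisfy (iii) with $s=N+1$ and will be used below: $\varphi$, with $\Lambda=K(1+|y|)$, and the density proportional to $(1-|y|^2)_+^{2N+2}$, with $\Lambda=K/(1-|y|^2)$. Here $K$ is a large constant.
\end{remark}

\subsection{Sharp error rates}

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $D,N,\alpha,\theta,A$.

\begin{proposition}[Multiscale mixture bound]\label{prop:multi}
Let $h=2^{-n}$ with $n\ge0$, and let $R\ge1$ be an integer. There is a dictionary $\cG_{h,R}$ of $\lesssim(R/h)^D$ isotropic Gaussians, depending only on $D,h,R$, such that every pair satisfying \eqref{eq:smooth} obeys
\[
W(Y\mid Z;\cG_{h,R})\lesssim h^\alpha+R^{-2}\,\E\bigl[|Y|^2\one_{\{|Y|\ge R\}}\bigr].
\]
\end{proposition}

The proof is in Appendix~\ref{app:multi}.

\begin{theorem}[Exact order of the width]\label{thm:width}
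For every $m\ge1$, one dictionary of at most $m$ Gaussians gives $W(Y\mid Z;\cG)\lesssim m^{-\gamma}$ on all of $\cS$. If $A\ge A_0(D,N,\alpha,\theta)$, then
\[
\sup_{(Y,Z)\in\cS}W_m(Y\mid Z)\asymp m^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Take $R=\lceil2Ah^{-\alpha/\theta}\rceil$ in Proposition~\ref{prop:multi}. The tail term is at most $(A/R)^\theta\le h^\alpha$, and it is zero if $\theta=\infty$. The dictionary has $\lesssim h^{-\alpha/\gamma}$ members. The smallest dyadic $h$ permitted by this bound gives the claim for large $m$. For the remaining $m$, dominate the dictionary for $h=1$ by a multiple of a single Gaussian.

For the lower bound, let $\xi$ have one of the two densities at the end of Remark~\ref{rem:examples}: the first if $\theta<\infty$, the second otherwise. Let $\mathsf h$ be its differential entropy. Define $h\in(0,1)$ and $R=h^{-\alpha/\theta}$ by $(R/h)^D=me^{1+|\mathsf h|}$, so that $h^\alpha\asymp m^{-\gamma}$.

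Let $Z=(\eta,\mu)$ be independent of $\xi$, and put $Y=\mu+\eta\xi$. With probability $h^\alpha$ we take $\eta=h$ and $\mu$ uniform on $[0,R]^D$. Otherwise $(\eta,\mu)=(1,0)$. By scaling,
\[
\E\,\Omega_N(f_Z,\ell)\le K\ell^\alpha\,\E\eta^{-\alpha}\le2K\ell^\alpha,\qquad\|Y\|_{L^\theta}\le\sqrt D+\|\xi\|_{L^\theta},
\]
with $K=K(D,N,\alpha,\theta)$. So the pair is in $\cS$ for $A\ge A_0$. Conditionally on $\eta=h$, the entropy of $Y$ is at least that of $\mu$. The mutual information is then at least $D\log(R/h)-\mathsf h\ge1+\log m$. Lemma~\ref{lem:basic}(iii), applied on this event, gives $W_m(Y\mid Z)\ge h^\alpha$.
\end{proof}

The lower bound does not use that the components are Gaussian. No other choice of $m$ fixed densities gives a better order.

\section{Main universality theorem and consequences}\label{sec:main}

We begin by computing both optimal errors. Universality and rates then follow from \S\ref{sec:width}.

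\begin{proposition}[Exact optimal errors]\label{prop:exact}
\leavevmode
\begin{enumerate}
\item Let $T\ge2$ and let $\phi_1$ be sufficient. The infimum of $\cE_{\KL}(\pi_p)$ over models with a given dictionary $\cG_1$ equals $W(X_0\mid C;\cG_1)$. This remains true if $\cG_2,\dots,\cG_T$ must be singletons, or if they must come from prescribed rich sequences. In particular,
\[
\cE_m=W_m(X_0\mid C)\qquad\text{for all }m\ge1.
\]
\item Let $T\ge1$ and let every $\phi_t$ be sufficient. For given dictionaries, the infimum of $\cU_{\KL}(p)$ is $\Term+\sum_tW(X_{t-1}\mid C,X_t;\cG_t)$. In particular,
\[
\cU_m=\Term+\sum_{t=1}^TW_m(X_{t-1}\mid C,X_t).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exact}. The idea in (i) is that Bayes' formula \eqref{eq:bayes} can be inverted. The feature $\phi_1(c,x_*)$ at one typical point $x_*$ therefore determines the whole law $\pi^\star(\cdot\mid c)$, and the preceding step can steer the chain close to $x_*$.

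\begin{theorem}[Conditional-KL denseness without terminal matching]\label{thm:main}
Let the reference density $\nu$ and the positive forward kernels be arbitrary.
\begin{enumerate}
\item If $T\ge2$ and $\phi_1$ is sufficient, then
\[
\inf_p\cE_{\KL}(\pi_p)=
\begin{cases}
0&\text{if }\E|X_0|^2<\infty\text{ and }\E\log_+\pi^\star(X_0\mid C)<\infty,\\
\infty&\text{otherwise.}
\end{cases}
\]
\item If $T\ge1$ and every $\phi_t$ is sufficient, then $\inf_p\cU_{\KL}(p)=\Term$ when all $\cJ(X_{t-1}\mid C,X_t)$ are finite. Otherwise this infimum is infinite.
\end{enumerate}
Both statements remain true if the dictionaries are restricted to the grids of \cite{IHAJ}.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:exact} and~\ref{prop:criterion}, using that these grids are rich.
\end{proof}

\begin{remark}[Comparison of hypotheses]
The assumptions of \cite{IHAJ} give each reverse density a finite second moment and an integrable log-ratio to its infimum on a cube of fixed side $r$ \cite[Proposition~3.5]{IHAJ}. That infimum is at most $r^{-D}$. Hence all $\cJ(X_{t-1}\mid C,X_t)$ are finite, and so is $\cJ(X_0\mid C)$ by convexity. Theorem~\ref{thm:main} thus contains Proposition~4.1(i) and Theorem~4.2 of \cite{IHAJ}. The restriction $T\ge2$ in (i) cannot be removed; see \S\ref{app:gauss}.
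\end{remark}

\begin{theorem}[Sharp rate]\label{thm:rate}
Let $T\ge2$ and let $\phi_1$ be sufficient. If $(X_0,C)\in\cS_D(N,\alpha,\theta,A)$, then
\[
\cE_m\lesssim m^{-\gamma},\qquad\gamma=\frac1{D(1/\alpha+1/\theta)}.
\]
The constant does not depend on $T$, $\nu$, the forward kernels, the features or the context space. Conversely, if $A\ge A_0$, then for each $m$ some target in the class has $\cE_m\gtrsim m^{-\gamma}$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:exact}(i) and Theorem~\ref{thm:width}.
\end{proof}

\begin{remark}[Comparison of rates]
The first term of the $C^1$ bound in \cite[Proposition~3.10]{IHAJ} is finite only if the score of the reverse density is integrable. Suppose that this holds at each step, with $\theta$ moments. Lemma~\ref{lem:sufficient}(ii) applies with $\alpha=1$, and we get
\[
\cU_m\le\Term+O\bigl(m^{-\theta/(D(\theta+1))}\bigr).
\]
This exponent is at least $2/(3D)$, while the exponent in \cite{IHAJ,norets} is below $1/(2D)$. For $T\ge2$, Lemma~\ref{lem:basic}(ii) gives the same bound for $\cE_m$ without $\Term$. Smoother targets with more moments give arbitrarily large exponents.
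\end{remark}

\begin{corollary}[Intrinsic dimension for the output error]\label{cor:latent}
Let $T\ge2$ and let $\phi_1$ be sufficient. Suppose that $X_0=\Gamma U+\zeta$, where $\Gamma$ is a $D\times\mathfrak d$ matrix and $\zeta$ is a nondegenerate Gaussian vector independent of $(U,C)$. If $(U,C)\in\cS_{\mathfrak d}(N,\alpha,\theta,A)$, then the upper bound of Theorem~\ref{thm:rate} holds with $\mathfrak d$ in place of $D$, in both the exponent and the constant.
\end{corollary}

\begin{proof}
The channel $u\mapsto\Gamma u+\zeta$ maps Gaussians to nondegenerate Gaussians. Data processing gives $W_m(X_0\mid C)\le W_m(U\mid C)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With sufficient features and at least two steps, the Gaussian-mixture reverse architecture approximates every target on which it can have finite error. Its optimal output error is a static mixture width, whose worst-case order we have determined. The terminal mismatch is the exact floor of the path error.

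Several questions are left open. One is the least network size that attains the optimal mixture rate when the target is regular in the features. Another is whether a single bandwidth necessarily loses a logarithm on the classes $\cS$. Finally, our lower bounds use that the components are fixed, and they say nothing about components whose means depend on the state.

\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sufficient}}\label{app:sufficient}

\paragraph{Item (i).}
The square of the average of $\sqrt f$ over $Q$ is tame. Hence
\[
e_N(f,Q)\le\frac1{2|Q|}\int_Q\int_Q\bigl(\sqrt{f(y)}-\sqrt{f(y')}\bigr)^2\dd y\dd y'.
\]
Integrate over the translates of $Q$. This bounds $\Omega_N(f,h)$ by half the average of $H^2(f,f(\cdot+v-v'))$ over $v,v'\in[0,h)^D$. Now take expectations.

\paragraph{Item (ii).}
For $\alpha\le2$ and $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\le|a^{1/\alpha}-b^{1/\alpha}|^\alpha$. For $\alpha\ge1$ it follows that
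\[
H^2(f,f(\cdot+v))\le|v|^\alpha\|\nabla f^{1/\alpha}\|_\alpha^\alpha=(|v|/\alpha)^\alpha\int|\nabla\log f|^\alpha f .
\]
So (i) applies.

\paragraph{Item (iii).}
Fix $z$ and a cube $Q$ of side $h$ with $\int_Qf>0$. Let $\Lambda_Q$ be the essential infimum of $\Lambda$ for the measure $f\one_Q\dd y$, and let $\kappa>0$ be small in terms of $D,N,s$. If $h\Lambda_Q\ge\kappa$, the zero polynomial gives $e_N(f,Q)\le\kappa^{-\alpha}\int_Q(h\Lambda)^\alpha f$.

Otherwise choose $y\in Q$ where the expansion holds and $\Lambda(y)\le2\Lambda_Q$. Put $P=f(y)P_y(\Lambda(y)(\cdot-y))$. On $Q$, both $f$ and $P$ lie between $\frac34f(y)$ and $\frac54f(y)$. So $P$ is tame, and on $Q$
\[
(\sqrt f-\sqrt P)^2\le(f-P)^2/f\le K(h\Lambda_Q)^{2s}f .
\]
In both cases $e_N(f,Q)\le K\int_Q(h\Lambda)^\alpha f$. Integrating over translates and over $z$ proves \eqref{eq:smooth}.\qed

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

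Fix an even integer $L>6(D+2+\alpha)$. A \emph{positive combination} is a linear combination of Gaussian densities with nonnegative coefficients. We first majorize a single bump that vanishes to high order at its zeros.

\begin{lemma}[Local Gaussian majorant]\label{lem:local}
Let $v\ge0$ be smooth and supported in $[-1,1]^D$, with $\|v\|_{C^{2L}}\lesssim1$. Put $F=v^L$ and let $0<\sigma\le1$. There is a positive combination $G$ of $\varphi$ and the functions $\varphi_\sigma(\cdot-x)$, $x\in\sigma^2\Z^D\cap[-1,1]^D$, such that
\[
0\le G(y)-F(y)\lesssim\sigma^L(1+|y|)^{-L}\qquad(y\in\R^D).
\]
\end{lemma}

\begin{proof}
Put $F^\sigma=\sum_{0\le j<L/2}(-\sigma^2\Delta/2)^jF/j!$. For $t\ge0$ we have $0\le1-e^{-t}\sum_{j<L/2}t^j/j!\le t^{L/2}$. Fourier inversion, with $t=\sigma^2|\xi|^2/2$, gives
\[
\|F^\sigma*\varphi_\sigma-F\|_\infty\lesssim\sigma^L\int|\xi|^L|\widehat F(\xi)|\dd\xi\lesssim\sigma^L .
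\]
For fixed $y$ let $\Psi(x)=F^\sigma(x)\varphi_\sigma(y-x)$. Its derivatives of order $L$ have $L^1$ norm $\lesssim\sigma^{-L}$, so $|\widehat\Psi(\xi)|\lesssim(\sigma|\xi|)^{-L}$. By Poisson summation,
\[
\Bigl|\sigma^{2D}\sum_{x\in\sigma^2\Z^D}\Psi(x)-F^\sigma*\varphi_\sigma(y)\Bigr|\le\sum_{j\in\Z^D\setminus\{0\}}|\widehat\Psi(2\pi j/\sigma^2)|\lesssim\sigma^L .
\]
Next, $|\Delta^jF|\lesssim v^{L-2j}$. So $F^\sigma\ge0$ where $v\ge K\sigma$, for a large constant $K$, and $|F^\sigma|\lesssim\sigma^L$ elsewhere. Also $\sigma^{2D}\sum_x\varphi_\sigma(y-x)\lesssim1$. Therefore
\[
G_0:=\sigma^{2D}\sum_{x\in\sigma^2\Z^D}(F^\sigma(x))_+\,\varphi_\sigma(\cdot-x)
\quad\text{satisfies}\quad\|G_0-F\|_\infty\lesssim\sigma^L .
\]
For $|y|_\infty\ge2$ we have $F(y)=0$ and $G_0(y)\lesssim\sigma^{-D}e^{-|y|_\infty^2/(8\sigma^2)}\lesssim\sigma^L|y|^{-L}$. Take $G=G_0+K'\sigma^L\varphi$, with $K'$ large enough that $G\ge F$ on $[-1,1]^D$.
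\end{proof}

Now fix $z$, write $f=f_z$, and drop the subscript $N$. The weights constructed below depend on $f$, but the Gaussians do not. All final bounds are measurable in $z$, so the weights need not be chosen measurably.

Let $\cQ_k$ be the dyadic grid of side $\ell_k=2^kh$, and call the members of $\cQ_0$ \emph{cells}. Write $y_Q$ for the center of $Q$ and $\lambda Q$ for its concentric dilate. The cube $x+[0,(\lambda+1)\ell_k)^D$ contains $\lambda Q$ for all $x$ in a cube of side $\ell_k$, and these cubes tile $\R^D$ as $Q$ ranges over $\cQ_k$. Since $e(f,\cdot)$ is increasing,
\begin{equation}\label{eq:grid}
\sum_{Q\in\cQ_k}e(f,\lambda Q)\le(\lambda+1)^D\,\Omega(f,(\lambda+1)\ell_k).
\end{equation}

\paragraph{Step 1: a piecewise polynomial approximation.}
Let $S$ be any cube, and let $\bar f_S$ be the average of $f$ on it. There is a tame polynomial $P^S$ with
\begin{equation}\label{eq:base}
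\int_S\bigl(\sqrt f-\sqrt{P^S}\bigr)^2\le8e(f,S),\qquad\bar f_S/8\le P^S\le8\bar f_S\ \text{ on }S.
\end{equation}
Indeed, the minimizer works if its integral is within a factor $4$ of $\int_Sf$. If it is not, the triangle inequality in $L^2(S)$ gives $e(f,S)\ge\frac14\int_Sf$. The constant $\bar f_S$, whose error is at most $2\int_Sf$, then works.

Put $u=\sum_{S\in\cQ_0}P^S\one_S$ and $\bar f=\sum_{S\in\cQ_0}\bar f_S\one_S$. By \eqref{eq:grid} and \eqref{eq:base},
\begin{equation}\label{eq:u}
H^2(f,u)\lesssim\Omega(f,2h),\qquad\bar f/8\le u\le8\bar f .
\end{equation}

We also need to control the peaks of $f$. Where $f>32\bar f_S$ we have $P^S\le f/4$, so $\int_Sf\one_{\{f>32\bar f_S\}}\le32e(f,S)$. For $S\in\cQ_{-j}$ we have $\bar f_S\le2^{jD}\bar f$ on $S$. Since $\log_+t\le D\log2\sum_{j\ge0}\one_{\{t>2^{jD}\}}$, it follows that
\begin{equation}\label{eq:peaks}
\int f\log_+\frac f{32\bar f}\lesssim\sum_{j\ge0}\Omega(f,2^{1-j}h).
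\end{equation}

\paragraph{Step 2: a decomposition into nonnegative pieces.}
For $Q\in\cQ_k$ with $k\ge0$, define
\[
M_Q=\sup_{7Q}u,\qquad d_Q=\min_{\deg P\le N}\ \sup_{7Q}|u-P|,\qquad\delta_Q=2^{k+3}d_Q ,
\]
and let $P_Q$ attain the minimum. Call $Q$ \emph{good} if
\[
k\le n\qquad\text{and}\qquad\max\{M_Q/8,\,4\delta_Q\}\le\inf_{7Q}u,
\]
and \emph{bad} otherwise. Define a polynomial $\uP_Q$ and an amplitude $\beta_Q\le M_Q$ by
\[
(\uP_Q,\beta_Q)=\begin{cases}(P_Q-\delta_Q,\ \delta_Q)&\text{if $Q$ is good},\\(0,\ M_Q)&\text{if $Q$ is bad}.\end{cases}
\]
If $Q$ is good, then on $7Q$
\begin{equation}\label{eq:good}
\tfrac78\delta_Q\le u-\uP_Q\le\tfrac98\delta_Q,\qquad M_Q/16\le\uP_Q\le M_Q .
\end{equation}
In both cases $0\le u-\uP_Q\le2\beta_Q$ on $7Q$.

Suppose that $Q'$ has a lower level than $Q$ and $7Q'\subset7Q$. Then $\delta_{Q'}\le\delta_Q/2$ and $M_{Q'}\le M_Q$. Consequently
\begin{equation}\label{eq:hered}
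Q\text{ good}\ \Longrightarrow\ Q'\text{ good},\qquad\text{and in all cases}\quad\beta_{Q'}\le\beta_Q .
\end{equation}
Call $Q'\in\cQ_k$ and $Q\in\cQ_{k+1}$ \emph{neighbors} if $2Q'$ meets $2Q$. Then $|y_Q-y_{Q'}|_\infty\le3\ell_k$, so $7Q'\subset7Q$. For neighbors there is a number $b\in[0,2\beta_Q]$ with
\begin{equation}\label{eq:gap}
b/16\le\uP_{Q'}-\uP_Q\le b\qquad\text{on }7Q'.
\end{equation}
If both cubes are good, \eqref{eq:good} places the difference in $[\frac5{16}\delta_Q,\frac98\delta_Q]$. If only $Q'$ is good, take $b=M_{Q'}$. If both are bad, take $b=0$. By \eqref{eq:hered} there is no other case.

Choose a smooth $\chi\ge0$, supported in $(-1,1)^D$ and positive on $[-\frac12,\frac12]^D$. Put $\omega=\chi/(\sum_{j\in\Z^D}\chi(\cdot-j)^L)^{1/L}$. For each $k$, the functions $\psi_Q=\omega((\cdot-y_Q)/\ell_k)^L$, $Q\in\cQ_k$, form a partition of unity, and $\psi_Q$ is supported in $2Q$. The function $\sum_{Q\in\cQ_k}\psi_Q\uP_Q$ vanishes for $k=n+1$. Telescoping in $k$ gives
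\begin{equation}\label{eq:decomp}
u=\sum_{Q\in\cQ_0}\psi_Q(u-\uP_Q)+\sum_{k=0}^n\ \sum_{\substack{Q'\in\cQ_k,\ Q\in\cQ_{k+1}\\\text{neighbors}}}\psi_{Q'}\psi_Q(\uP_{Q'}-\uP_Q).
\end{equation}
Every term is nonnegative.

\paragraph{Step 3: Gaussian majorants.}
Let $B=[-R,R)^D$. In the first sum of \eqref{eq:decomp}, keep the terms for which $2Q$ meets $B$. Majorize each by a multiple of $\varphi_h(\cdot-y_Q)$ of height $\lesssim\beta_Q$.

In the second sum, keep the terms for which $2Q'$ meets $B$. In the coordinate $(y-y_{Q'})/\ell_k$, a nonzero term has the form $bv^L$ with $v$ as in Lemma~\ref{lem:local}. Indeed, by \eqref{eq:gap} the polynomial $(\uP_{Q'}-\uP_Q)/b$ takes values in $[\frac1{16},1]$ on a fixed cube, so its $L$th root has bounded derivatives there. Majorize the term by that lemma with $\sigma=2^{-k/3}$.

Since $\ell_k\le1\le R$ for $k\le n$, the number of Gaussians needed is
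\[
\lesssim\sum_{k=0}^n(R/\ell_k)^D\,2^{2kD/3}\lesssim(R/h)^D .
\]
Let $G$ be the sum of all the majorants. Then $G\ge u$ on $B$. The discarded terms are nonnegative and each cube has boundedly many neighbors, so everywhere
\[
(G-u)_+(y)\lesssim\sum_{k=0}^{n+1}2^{-kL/3}\sum_{Q\in\cQ_k}\beta_Q\bigl(1+|y-y_Q|/\ell_k\bigr)^{-L}.
\]
Let $Q_j(y)$ be the member of $\cQ_j$ containing $y$. For $i\ge0$, there are $\lesssim2^{iD}$ cubes $Q\in\cQ_k$ with $|y-y_Q|_\infty\le2^i\ell_k$. Each satisfies $7Q\subset7Q_{k+i+1}(y)$, because $(2^i+\frac72)\ell_k<3\ell_{k+i+1}$. By \eqref{eq:hered}, the inner sum is $\lesssim\sum_{i\ge0}2^{-i(L-D)}\beta_{Q_{k+i+1}(y)}$. As $L-D\ge L/2$, we obtain
\begin{equation}\label{eq:excess}
(G-u)_+(y)\lesssim\sum_{j\ge1}2^{-jL/3}\beta_{Q_j(y)} .
\end{equation}

\paragraph{Step 4: the Hellinger error.}
Put $\Sigma_j=\sum_{Q\in\cQ_j}|Q|\beta_Q^2/M_Q$, with $0/0=0$. For $0\le\varepsilon\lesssim1$ we have on $Q$
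\[
\bigl(\sqrt{u+\varepsilon\beta_Q}-\sqrt u\bigr)^2\le\min\{\varepsilon\beta_Q,\ \varepsilon^2\beta_Q^2/u\}\lesssim\varepsilon\beta_Q^2/M_Q .
\]
Here the first entry is used for bad cubes and the second for good cubes. The function $t\mapsto\sqrt{u+t}-\sqrt u$ is subadditive. So \eqref{eq:excess} and the inequalities of Minkowski and Cauchy--Schwarz give
\begin{equation}\label{eq:hell}
\int(\sqrt G-\sqrt u)_+^2\lesssim\Bigl(\sum_j2^{-jL/6}\Sigma_j^{1/2}\Bigr)^2\lesssim\sum_j2^{-jL/6}\Sigma_j .
\end{equation}

We next bound $\Sigma_j$. Let $j\le n$, let $Q\in\cQ_j$ have $M_Q>0$, and let $P$ be tame on $7Q$ with degree at most $N$. We claim that
\[
\epsilon:=\sup_{7Q}|u-P|\ge2^{-j-8}\beta_Q .
\]
If $Q$ is good, then $\epsilon\ge d_Q=2^{-j-3}\beta_Q$. If $\inf_{7Q}u<M_Q/8$, tameness gives $M_Q-\epsilon\le2(M_Q/8+\epsilon)$, so $\epsilon\ge M_Q/4$. In the remaining case $4\delta_Q>M_Q/8$, so $\epsilon\ge d_Q>2^{-j-8}M_Q$. This proves the claim.

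The cube $7Q$ is a finite union of cells. On one of them, $S$, the polynomial $u-P$ has supremum norm $\epsilon$. Equivalence of norms on polynomials gives $\int_S(u-P)^2\gtrsim h^D\epsilon^2$. Since $\epsilon^2/(M_Q+\epsilon)$ increases with $\epsilon$,
\[
\int_{7Q}(\sqrt u-\sqrt P)^2\ge\frac{\int_S(u-P)^2}{4(M_Q+\epsilon)}\gtrsim h^D4^{-j}\frac{\beta_Q^2}{M_Q}.
\]
Thus $|Q|\beta_Q^2/M_Q\lesssim2^{j(D+2)}e(u,7Q)$. Moreover $e(u,7Q)\le2e(f,7Q)+2\int_{7Q}(\sqrt f-\sqrt u)^2$.

For $j>n$ all cubes are bad. As $u$ is tame on each cell, $|Q|M_Q\le2^{jD+1}\int_{7Q}u$, and hence $\Sigma_j\lesssim2^{jD}$. In this range $\ell_j>1$. Using \eqref{eq:grid} and \eqref{eq:u}, we conclude that for every $j$
\[
\Sigma_j\lesssim2^{j(D+2)}\bigl(\Omega(f,8\ell_j)+\Omega(f,2h)+\ell_j^\alpha\bigr).
\]
Finally, $\int(\sqrt u-\sqrt G)_+^2\le\int_{B^c}u\le8\int_{B^c}f$. Together with \eqref{eq:u} and \eqref{eq:hell}, this yields
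\begin{equation}\label{eq:hellfinal}
H^2(f,G)\lesssim\int_{B^c}f+\sum_{j\ge1}2^{-j(L/6-D-2)}\bigl(\Omega(f,8\ell_j)+\Omega(f,2h)+\ell_j^\alpha\bigr).
\end{equation}

\paragraph{Step 5: the tails.}
Let $J=\lceil\log_2(R/h)\rceil$. For $1\le i\le J$ let $B_i=2^iB\setminus2^{i-1}B$, which is a union of cells. Define
\[
G'=h^\alpha\varphi_{2^JR}+K\sum_{i=1}^J\ \sum_{Q\in\cQ_{2i},\ Q\cap B_i\ne\emptyset}\Bigl(\int_{Q\cap B_i}f\Bigr)\varphi_{\ell_{2i}}(\cdot-y_Q),
\]
where $K=K(D)$ is such that $K\varphi\ge1$ on $[-\frac12,\frac12]^D$. This uses $\lesssim1+\sum_i(2^{-i}R/h)^D\lesssim(R/h)^D$ further Gaussians, which complete $\cG_{h,R}$.

On $B_i$ we have $G'\ge4^{-iD}\bar f$ and $|y|\ge2^{i-1}R$. Outside $2^JB$ we have $|y|\ge2^JR$. There the first term of $G'$ and the bound $\bar f\le h^{-D}$ give $\log_+(\bar f/G')\lesssim1+J+|y|^2/R^2$. Hence
\begin{equation}\label{eq:tails}
\log_+\frac{\bar f}{G'}\lesssim\frac{|y|^2}{R^2}\ \text{ on }B^c,\qquad\int G'\lesssim h^\alpha+\int_{B^c}f .
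\end{equation}

\paragraph{Step 6: from Hellinger to KL.}
Let $\tilde G=G+G'$ and $\mu=\int\tilde G$. Then $\tilde G/\mu$ is a mixture from $\cG_{h,R}$. For $t\ge0$,
\[
t\log t-t+1\le289(\sqrt t-1)^2+t\log_+(t/256).
\]
For $t\le256$ this follows from $t\log t-t+1\le(t-1)^2$. For $t>256$ it follows from $t\le2(\sqrt t-1)^2$. Since $\log\mu\le\mu-1$,
\begin{align*}
\KL(f\,\|\,\tilde G/\mu)&\le\int\Bigl(f\log\frac f{\tilde G}-f+\tilde G\Bigr)\\
&\le289H^2(f,\tilde G)+\int f\log_+\frac f{32\bar f}+\int f\log_+\frac{\bar f}{8\tilde G}.
\end{align*}
For the first term use $H^2(f,\tilde G)\le2H^2(f,G)+2\int G'$, with \eqref{eq:hellfinal} and \eqref{eq:tails}. For the second use \eqref{eq:peaks}. The last integrand vanishes on $B$, where $\tilde G\ge u\ge\bar f/8$, and \eqref{eq:tails} bounds it on $B^c$.

Take expectations of these bounds and apply \eqref{eq:smooth}. The series in \eqref{eq:peaks} and \eqref{eq:hellfinal} are then geometric, the latter because $L/6>D+2+\alpha$, and each contributes $\lesssim h^\alpha$. The integrals over $B^c$ contribute $\lesssim R^{-2}\E[|Y|^2\one_{\{|Y|\ge R\}}]$.\qed

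\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\paragraph{Proof of (i).}
For each $c$, the output $\pi_p(\cdot\mid c)$ is an average of mixtures from $\cG_1$, and hence is such a mixture. So $\cE_{\KL}(\pi_p)\ge W:=W(X_0\mid C;\cG_1)$. For the converse assume $W<\infty$.

\emph{Choice of a point.}
As $q_0>0$, the law of $(C,X_1)$ is equivalent to $\mathsf P_\cC\otimes\mathrm{Leb}$. Sufficiency, \eqref{eq:bayes} and Fubini's theorem show that, for almost every $x$,
\begin{equation}\label{eq:invert}
\pi^\star(\cdot\mid c)=\frac{f_1(\cdot\mid\phi_1(c,x))/q_0(x\mid\cdot)}{\int f_1(y\mid\phi_1(c,x))/q_0(x\mid y)\dd y}\qquad\text{for $\mathsf P_\cC$-a.e. }c .
\end{equation}
Consider $x\mapsto\arctan\phi_1(\cdot,x)$, with $\arctan$ applied to each coordinate. This is a bounded measurable map into the separable space $L^1(\mathsf P_\cC;\R^{d_1})$. Almost every point is a Lebesgue point of a locally Bochner integrable function \cite[\S2.3]{HNVW}. Fix a Lebesgue point $x_*$ at which \eqref{eq:invert} holds, and put $Z_*=\phi_1(C,x_*)$. For a standard Gaussian $\xi$ independent of $C$, we then have
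\begin{equation}\label{eq:lebesgue}
\phi_1(C,x_*+\tau\xi)\to Z_*\quad\text{in probability as }\tau\to0 .
\end{equation}

\emph{The last step.}
By \eqref{eq:invert}, $X_0$ has the same conditional law given $Z_*$ as given $C$. Lemma~\ref{lem:basic}(i) provides a bounded network $a_1$ with
\[
\E\KL\bigl(\pi^\star(\cdot\mid C)\,\|\,g[a_1(Z_*)]\bigr)\le W+\varepsilon .
\]

\emph{The preceding step.}
Give step $2$ constant logits, and choose the steps $t>2$ arbitrarily. The model's state $\hat X_1$ is then independent of $C$, and its law does not depend on $\nu$. Convexity of KL and \eqref{eq:softmax} give
\[
\cE_{\KL}(\pi_p)\le W+\varepsilon+2\,\E\bigl|a_1(\phi_1(C,\hat X_1))-a_1(Z_*)\bigr|_\infty .
\]
Take $\cG_2=\{\varphi_\tau(\cdot-x_*)\}$. Since $a_1$ is bounded and continuous, \eqref{eq:lebesgue} makes the last term smaller than $\varepsilon$ for small $\tau$. This term is also continuous in the law of $\hat X_1$ for total variation. We may therefore replace $\varphi_\tau(\cdot-x_*)$ by a close mixture, with positive weights, from any rich sequence.

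\paragraph{Proof of (ii).}
The $t$th summand in \eqref{eq:chain} depends only on $\cG_t$ and $a_t$. By sufficiency, $X_{t-1}$ has the same conditional law given $\phi_t(C,X_t)$ as given $(C,X_t)$. Minimize each summand by Lemma~\ref{lem:basic}(i).\qed

\section{Example: Ornstein--Uhlenbeck noising}\label{app:ou}

\subsection{Setup and path-space rates}

Let $X_t=\rho X_{t-1}+\sigma\xi_t$, where $0<\rho<1$, $\sigma^2=1-\rho^2$, and the $\xi_t$ are independent standard Gaussians. Let $\nu=\varphi$, and put
\[
\mathcal R_m:=\sum_{t=1}^TW_m(X_{t-1}\mid C,X_t).
\]
With sufficient features, $\cU_m=\Term+\mathcal R_m$. The hypotheses below concern the target alone. In this appendix, constants may also depend on $\rho$ and $T$.

\begin{theorem}[Path error under OU noising]\label{thm:ou}
\leavevmode
\begin{enumerate}
\item If $\cJ(X_0\mid C)<\infty$, then $\mathcal R_m\to0$.
\item If $(X_0,C)\in\cS$, then $\mathcal R_m\lesssim m^{-\gamma}$. For $A\ge A_0$ this is the exact worst-case order.
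\item Let $t\ge2$, and let $(X_0,C)$ have any law, possibly singular. There is $K<\infty$, depending on that law, such that
\[
W_m(X_{t-1}\mid C,X_t)\ge\exp(-Km^{1/D})\qquad(m\ge1).
\]
If $\E e^{\lambda|X_0|^2}<\infty$ for some $\lambda>0$, then also $W_m(X_{t-1}\mid C,X_t)\le K\exp(-\kappa m^{1/D})$ for some $K,\kappa>0$.
\end{enumerate}
\end{theorem}

The lower bound in (iii) holds even if $X_0$ is a single point. This is in contrast with Corollary~\ref{cor:latent}: the noise occupies all $D$ directions, and fixed components have to follow it.

\subsection{Proof of Theorem~\ref{thm:ou}}

For $t\ge2$, Gaussian conditioning gives $X_{t-1}=V+\tau\zeta$. Here $V$ is linear in $(X_0,X_t)$, $\tau>0$ is a constant, and $\zeta$ is a standard Gaussian independent of $(C,X_0,X_t)$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:bridge}
W_m(X_{t-1}\mid X_t)\le W_m(X_{t-1}\mid C,X_t)\le W_m(V+\tau\zeta\mid V).
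\end{equation}

\paragraph{Proof of (i).}
Expand the mean divergence of the forward path from $\varphi^{\otimes(T+1)}$ in both time orders:
\[
\Term+\sum_t\cJ(X_{t-1}\mid C,X_t)=\cJ(X_0\mid C)+\sum_t\E\KL\bigl(\varphi_\sigma(\cdot-\rho X_{t-1})\,\|\,\varphi\bigr).
\]
The right side is finite, so Proposition~\ref{prop:criterion} applies at every step.

\paragraph{Upper bound in (iii).}
We show that, whenever $V$ is sub-Gaussian and independent of $\zeta$,
\begin{equation}\label{eq:exp}
W_m(V+\tau\zeta\mid V)\le K\exp(-\kappa m^{1/D}).
\end{equation}
Rescale so that $\tau=\sqrt2$. For large $R$ define
\[
G_v(y)=e^{-R^2}\varphi(y)+R^{-D}\sum_{x\in R^{-1}\Z^D,\ |x|\le2R}\varphi(x-v)\,\varphi(y-x).
\]
This is a positive combination of $O(R^{2D})$ fixed Gaussians. We have
\[
\varphi(x-v)\varphi(y-x)=\varphi_{\sqrt2}(y-v)\,\varphi_{1/\sqrt2}\bigl(x-\tfrac{y+v}2\bigr).
\]
By Poisson summation, $R^{-D}$ times the sum of the last factor over the whole lattice is $1+O(e^{-\pi^2R^2})$. If $|y|,|v|\le R$, the omitted points contribute $O(e^{-R^2/2})$. So $\log(\varphi_{\sqrt2}(y-v)/G_v(y))$ is at most $O(e^{-R^2/2})$ for $|y|,|v|\le R$. It is at most $R^2+|y|^2/2$ everywhere, and $\int G_v\le1+O(e^{-R^2})$.

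Normalize $G_v$ and use the sub-Gaussian tails of $V$ and $V+\tau\zeta$. The mean KL error is $O(e^{-\kappa R^2})$. Taking $R$ of order $m^{1/(2D)}$ proves \eqref{eq:exp} for large $m$, and $W_1<\infty$ covers the rest.

\paragraph{Lower bound in (iii).}
By \eqref{eq:bridge} and rescaling, it suffices to bound $W_m(Y\mid X)$ for $Y=\rho X_{t-1}/\sigma$ and $X=X_t/\sigma$. Their joint density is $F(x,y)=p(y)\varphi(x-y)$. As $p$ is a Gaussian convolution, $p(y)\ge\kappa e^{-K|y|^2}$.

A mixture of $m$ fixed components gives a joint density $F_m(x,y)=\sum_{l\le m}b_l(x)g_l(y)$. By Pinsker's inequality its mean KL error is at least $\frac12\|F-F_m\|_1^2$. We bound this norm by a rank argument.

Let $n=\lfloor m^{1/D}\rfloor+1$ and $\delta=n^{-1/2}$. For $x,y\in[0,\delta)^D$, form the matrix $\mathbf F$ with indices $i,j\in\{0,\dots,n-1\}^D$ and entries
\[
F(x+\delta i,y+\delta j)=e^{-|x-y|^2/2}\,e^{-\delta(x-y)\cdot i}\;\varphi(\delta(i-j))\;e^{\delta(x-y)\cdot j}\,p(y+\delta j).
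\]
Here $|\delta(x-y)\cdot i|\le D$ and $|y+\delta j|^2\le Dn$. So $\mathbf F$ is the Toeplitz matrix $(\varphi(\delta(i-j)))$, multiplied on each side by a diagonal matrix with entries at least $e^{-Kn}$. The eigenvalues of the Toeplitz matrix are at least the infimum of its symbol. By Poisson summation, the symbol is
\[
\delta^{-D}\sum_{k\in\Z^D}e^{-|\vartheta+2\pi k|^2/(2\delta^2)}\ge e^{-\pi^2Dn/2}\qquad(\vartheta\in[-\pi,\pi]^D).
\]
The least singular value of $\mathbf F$ is therefore at least $e^{-K'n}$. The corresponding matrix for $F_m$ has rank at most $m<n^D$. So the difference has operator norm at least $e^{-K'n}$, and hence
\[
\sum_{i,j}|F-F_m|(x+\delta i,y+\delta j)\ge e^{-K'n}.
\]
Integrating over $x,y\in[0,\delta)^D$ gives $\|F-F_m\|_1\ge n^{-D}e^{-K'n}$, as required.

\paragraph{Proof of (ii).}
The lower bound follows from $\mathcal R_m\ge W_m(X_0\mid C)$ and Theorem~\ref{thm:width}.

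For the upper bound, first let $t\ge2$. If $\theta=\infty$, use (iii). If $\theta<\infty$, Remark~\ref{rem:examples} shows that $(V+\tau\zeta,V)$ lies in $\cS$ with a larger $A$. Then \eqref{eq:bridge} and Theorem~\ref{thm:width} apply.

For $t=1$ we show that the reverse kernel satisfies \eqref{eq:smooth} with degree $2N$. Fix $c$, and write $f=\pi^\star(\cdot\mid c)$ and $k_x(y)=\varphi_\sigma(x-\rho y)$. By equivalence of norms on polynomials, there is $\lambda=\lambda(D,N)$ such that a polynomial of degree at most $N$ that is tame on $\lambda Q$ varies by a factor at most $\sqrt2$ on $Q$. A product of two such polynomials is tame on $Q$.

Let $Q$ have side $h$. Take $P$ from \eqref{eq:base} for $f$ on $\lambda Q$, and multiply it by the minimizer for $k_x$ on $\lambda Q$. This gives
\[
e_{2N}(fk_x,Q)\le2\int_{\lambda Q}k_x(\sqrt f-\sqrt P)^2+16\,\bar f_{\lambda Q}\,e_N(k_x,\lambda Q).
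\]
We have $\int k_x(y)\dd x=1$. A change of variables and Remark~\ref{rem:examples} give
\[
\int e_N(k_x,\lambda Q)\dd x=|\lambda Q|\,\Omega_N(\varphi_{\sigma/\rho},\lambda h)\lesssim|\lambda Q|\,h^\alpha .
\]
Since $e_{2N}$ is homogeneous of degree one in its first argument, \eqref{eq:bayes} yields
\[
\E\bigl[e_{2N}(r_1^\star(\cdot\mid c,X_1),Q)\bigm|C=c\bigr]=\int e_{2N}(fk_x,Q)\dd x\lesssim e_N(f,\lambda Q)+h^\alpha\int_{\lambda Q}f .
\]
Integrating over the translates of $Q$ and over $c$ gives $\E\,\Omega_{2N}(r_1^\star(\cdot\mid C,X_1),h)\lesssim h^\alpha$. Theorem~\ref{thm:width} completes the proof.\qed

\subsection{The Gaussian target and the one-step obstruction}\label{app:gauss}

The example of \cite[Appendix~B]{IHAJ} has $D=1$, $C$ uniform on $[-M,M]$, and $\pi^\star(\cdot\mid c)=\mathcal N(c,1)$. Its sufficient features are $\phi_t(c,x)=\rho x+\sigma^2\rho^{t-1}c$. The bound obtained there is $\rho^{2T}M^2/6+O(m^{-2/7})$. With the same features, Proposition~\ref{prop:exact}(i) and \eqref{eq:exp} give
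\[
\cE_m\le Ke^{-\kappa m}\qquad\text{for every }T\ge2 .
\]

Now let $T=1$ and $\sigma^2<\rho$. Under any model the feature has law $\mathcal N(\sigma^2c,\rho^2)$, and the output depends on $c$ only through it. Let $\Phi$ be the standard normal distribution function. By data processing, the outputs at $c$ and $-c$ are within $2\Phi(\sigma^2|c|/\rho)-1$ in total variation. The targets are at distance $2\Phi(|c|)-1$. The triangle inequality, the symmetry of $C$, and the inequalities of Pinsker and Jensen give
\[
\cE_{\KL}(\pi_p)\ge2\Bigl(\E\bigl[\Phi(|C|)-\Phi(\sigma^2|C|/\rho)\bigr]\Bigr)^2>0
\]
for every model. So two is the least horizon for which Theorem~\ref{thm:main}(i) holds.

\end{document}
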